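# THE COMPLEXITY OF STOCHASTIC OPTIMAL CONTROL PROBLEMS WITH DETERMINISTIC CONTROLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the work needed to find a global $\varepsilon$-minimizer of a stochastic optimal control problem whose control is a deterministic function of time. The model problem has a scalar state, unit noise, a bounded scalar control, unit horizon, and time-independent data with $r\ge 6$ bounded derivatives. The cost functional need not be convex. When the drift is affine in the control, we solve the problem in time
$$\exp\exp\Big(C\sqrt{\ln(1/\varepsilon)\,\ln\ln(1/\varepsilon)}\Big).$$
Under the exponential time hypothesis (ETH), we prove that this bound is optimal up to the value of $C$. If the control cost is also strongly convex, a branching gradient projection method finds the global minimizer in polynomial time, with an exponent depending on the modulus of convexity. For general drifts the problem is NP-hard, and under ETH its complexity is $\exp(\varepsilon^{-\Theta(1)})$.

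**Key words.** stochastic optimal control, gradient projection methods, global optimization, Fokker–Planck equation, computational complexity

**AMS subject classifications.** 93E20, 49M05, 65Y20, 68Q17

## 1. Introduction.

A plan for a random system often has to be fixed before the noise is seen. This leads to stochastic optimal control problems (SOCPs) in which the state is a diffusion and the control is deterministic. Gradient projection methods for these problems were developed by Du, Shi, and Liu [5] and by Gong, Liu, Tang, Zhao, and Zhou [8]. The latter proved first order convergence, assuming among other things that the gradient of the cost is uniformly monotone around the optimal control. That hypothesis excludes all other stationary controls, and it does not follow from smoothness of the data. We ask whether, without it, any method can compute the global optimum efficiently.

Related work falls into three groups.

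(i) Iterations based on the maximum principle have been analyzed for adapted and feedback controls. They converge linearly under smallness or strong convexity conditions [4, 16]. For nonconvex problems they satisfy the optimality conditions asymptotically [11, 17].

(ii) When the state is observed, dynamic programming gives the optimal cost in time polynomial in $1/\varepsilon$ in fixed dimension [2, 3]. For deterministic controls, however, its state variable is the law of the diffusion, which is infinite dimensional.

(iii) Control of unobserved finite Markov chains is NP-hard [14, 18]. Under an observability condition, matching quasi-polynomial bounds are known [7]. These lower bounds use freely designed transition matrices of growing size, and do not cover a scalar diffusion with uniformly smooth data.

In this work we answer the question for the scalar model problem of Assumption 2.1. Put $\Lambda(\varepsilon)=\exp\sqrt{\ln(1/\varepsilon)\ln\ln(1/\varepsilon)}$. The results are as follows, with constants $C,c>0$.

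| Drift | Control cost | Sufficient time | Impossible under ETH |
|---|---|---|---|
| affine in the control | $\lambda$-strongly convex | $\varepsilon^{-C(\lambda)}$ | |
| affine in the control | arbitrary | $\exp(\Lambda(\varepsilon)^C)$ | $\exp(\Lambda(\varepsilon)^c)$ |
| arbitrary | arbitrary | $\exp(\varepsilon^{-C})$ | $\exp(\varepsilon^{-c})$ |

The second row is the main result (Theorems 4.2 and 5.6). It concerns the equation $dx_t=(b_0(x_t)+u(t)b_1(x_t))dt+dW_t$, that is, bilinear control of a one dimensional Fokker–Planck equation. Under ETH this problem has no polynomial or quasi-polynomial algorithm, and yet it is not NP-hard at inverse polynomial accuracy. The lower bounds hold for every fixed order of smoothness, and their hard instances have zero control cost.

Several ingredients are borrowed. The branching argument follows the covering construction of exponential attractors [6]. Planning by means of a cover of the reachable laws appears in [9], and Volterra series were used to estimate widths of reachable sets in [19]. The Motzkin–Straus theorem [13] was applied to unobserved chains in [18]. Our hard instances exploit the ratchet effect [15] and the mixing of Fourier modes by oscillating controls, as in [1]. The main new tool is a simulation of nonlinear filter networks by one scalar diffusion, with an error bound that is uniform over all controls.

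Section 2 fixes the problem and the model of computation. Section 3 presents the branching gradient projection method, and section 4 gives the upper bound for affine drifts. The lower bounds are proved in section 5, and section 6 concludes.

## 2. Problem setup.

Let $\mathcal C$ be compact and convex, and let $K$ be the set of measurable maps $u:[0,T]\to\mathcal C$, with the $L^2$ norm $\|\cdot\|$. The state and the cost are
$$dx_t^u=b(x_t^u,u(t))\,dt+\sigma(x_t^u,u(t))\,dW_t,\qquad x_0^u=x_0,\tag{1}$$
$$J(u)=\mathbb E\Big[\int_0^T\big(h(x^u_t)+j(u(t))\big)dt+g(x_T^u)\Big],\qquad J^*=\inf_{K}J.\tag{2}$$
We also use the remaining state cost
$$\varphi^u_t(x)=\mathbb E\Big[\int_t^Th(x^u_s)\,ds+g(x_T^u)\,\Big|\,x^u_t=x\Big].\tag{3}$$

Fix an integer $r\ge6$. The $C^r$ norm of a function is the largest supremum of its derivatives of orders $0,\dots,r$.

**Assumption 2.1** (model problem). *The state is scalar, $\sigma\equiv1$, $x_0=0$, $T=1$, and $\mathcal C=[-1,1]$. The functions $b,h,j,g$ have $C^r$ norm at most $1$.*

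A model problem is *affine* if $b(x,u)=b_0(x)+ub_1(x)$. To *solve* a problem to accuracy $\varepsilon$ means to return a step function $u\in K$ with $J(u)\le J^*+\varepsilon$, together with a number within $\varepsilon$ of $J^*$. An algorithm is a deterministic Turing machine that may request values of the data at rational points, to any number of bits. Time bounds refer to the worst case and to all sufficiently small $\varepsilon$.

ETH implies that neither 3-SAT with $n$ variables nor the independence number of a graph with $n$ vertices can be computed in time $2^{o(n)}$ [10].

Let $d_{BL}(\mu,\mu')$ be the supremum of $\int f\,d(\mu-\mu')$ over $1$-Lipschitz functions with $|f|\le1$.

**Lemma 2.2.** *Let Assumption 2.1 hold.*

(a) *For a rational step function $u$, the costs (2) and (3), the accumulated running cost, and the law of $x_t^u$ in $d_{BL}$ can be computed to accuracy $\eta$ in time polynomial in $1/\eta$ and the length of the input.*

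(b) *For every $u\in K$ and $n\ge1$ there is $v\in K$, with $n^2$ equal steps and values in $n^{-1}\mathbb Z$, such that $|J(u)-J(v)|\le Cn^{-1/2}$.*

*Consequently, model problems can be solved in time $\exp(\varepsilon^{-5})$.*

*Proof.* (a) The Euler scheme with step at most $\tau$, on a grid containing the jumps of $u$, has strong error $O(\sqrt\tau)$. Round its state to a polynomially fine grid and truncate it at a polynomially large distance. This gives a Markov chain with polynomially many states, whose laws are computed by matrix multiplication.

(b) On each block of length $1/n$, sample the nondecreasing rearrangement of $u$ at the midpoints of $n$ equal subintervals, and round the values. For every $1$-Lipschitz $f$, the integrals of $f(u)$ and $f(v)$ over the block then differ by at most $3n^{-2}$. Apply this to $j$ and to $b(x,\cdot)$, where $x$ is the value of $x^u$ at the start of the block. We get
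$$\mathbb E\sup_t\Big|\int_0^t\big(b(x^u_s,u(s))-b(x^u_s,v(s))\big)ds\Big|\le Cn^{-1/2},$$
and Gronwall's inequality gives (b).

For the last claim, try all $(2n+1)^{n^2}$ controls in (b), with $n$ of order $\varepsilon^{-2}$. ∎

## 3. The branching gradient projection method.

In this section the dimensions are arbitrary, and $\sigma$ may be degenerate and depend on the control. We assume that $b,\sigma,h,j,g$ have bounded continuous derivatives of orders $0,\dots,6$.

### 3.1. The representation of $J'(u)$.

Let $\mathcal L^w$ be the generator of (1) for the control value $w$. Itô's formula gives
$$J(v)-J(u)=\int_0^T\Big(j(v(t))-j(u(t))+\mathbb E\big[(\mathcal L^{v(t)}-\mathcal L^{u(t)})\varphi_t^u(x_t^v)\big]\Big)dt.\tag{4}$$
Hence $J'(u)|_t=H^u(t,u(t))$, where
$$H^u(t,w)=\nabla_w\big(j(w)+\mathbb E[\mathcal L^w\varphi^u_t(x_t^u)]\big).$$
This is the gradient computed in [8]. Every optimal control is *stationary*: for $\rho>0$ and almost every $t$,
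$$u^*(t)=P_{\mathcal C}\big(u^*(t)-\rho H^{u^*}(t,u^*(t))\big),\tag{5}$$
where $P_{\mathcal C}$ is the projection onto $\mathcal C$.

Let $\mathcal B$ be the set of vector functions $f$ on $[0,T]\times\mathcal C$ such that
$$|f|\le1,\qquad |f(t,w)-f(t',w')|\le|t-t'|^{1/2}+|w-w'|.$$
It is compact in the uniform norm.

**Lemma 3.1.** *There is $C_1$ such that, for all $u,v\in K$, the function $H^u$ is $C_1$-Lipschitz in each variable and $H^u-H^v\in C_1\|u-v\|\,\mathcal B$.*

*Proof.* By the standard estimates for SDEs and their derivatives in the initial point [12, Chap. 2], the transition operators $P^u_{t,s}$ are uniformly bounded on $C_b^k$ for $k\le6$, and $\mathbb E|x^u_t-x^v_t|\le C\|u-v\|$. Thus $\varphi_t^u$ is bounded in $C_b^6$, and
$$\varphi_t^u-\varphi_t^v=\int_t^TP^v_{t,s}(\mathcal L^{u(s)}-\mathcal L^{v(s)})\varphi_s^u\,ds$$
has $C^4_b$ norm at most $C\|u-v\|$.

Let $\mathcal M$ be a first or second $w$-derivative of $\mathcal L^w$, and put $y^u(t)=\mathbb E[\mathcal M\varphi^u_t(x_t^u)]$. Then $|y^u|\le C$ and $|y^u-y^v|\le C\|u-v\|$. Moreover,
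$$\dot y^u(t)=\mathbb E\big[\big((\mathcal L^{u(t)}\mathcal M-\mathcal M\mathcal L^{u(t)})\varphi^u_t-\mathcal Mh\big)(x_t^u)\big].$$
Therefore $|\dot y^u|\le C$ and $|\dot y^u-\dot y^v|\le C(\|u-v\|+|u(t)-v(t)|)$. The Cauchy–Schwarz inequality gives the Hölder bound in time. ∎

### 3.2. The iteration and its convergence.

Let $\Delta t=T/N$ and $t_n=n\Delta t$. For a step function $u$ with values $u_n$ on $[t_n,t_{n+1})$, let $J_N'(u)_n$ approximate $H^u(t_n,u_n)$ with error at most $\epsilon_N$.

Given $\lambda>0$, enlarge $C_1$ so that $C_1>\lambda$, and set
$$\rho=\frac{\lambda}{C_1^2},\qquad\theta_0=\sqrt{1-\frac{\lambda^2}{C_1^2}},\qquad\theta=\frac{1+\theta_0}2,\qquad\eta=\frac{1-\theta_0}{2\rho C_1\sqrt T}.$$
Fix a finite set $\mathcal E$ of functions such that each element of $\mathcal B$ is uniformly within $\eta$ of one of them. This set does not depend on $N$.

**Algorithm 1** (branching gradient projection). Let $\mathcal U_0$ consist of one constant control, and put $e_0=\sqrt T\operatorname{diam}\mathcal C$. For $i=0,1,\dots$:

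1. For each $u\in\mathcal U_i$ and $f\in\mathcal E$, place in $\mathcal U_{i+1}$ the step function with values
$$P_{\mathcal C}\big(u_n-\rho J_N'(u)_n-\rho C_1e_if(t_n,u_n)\big).\tag{6}$$
2. Put $e_{i+1}=\theta e_i+\rho\sqrt T(\epsilon_N+C_1\Delta t)$.

**Theorem 3.2.** *Let $u^*$ be a stationary control satisfying the pointwise condition*
$$\big(H^{u^*}(t,w)-H^{u^*}(t,w')\big)\cdot(w-w')\ge\lambda|w-w'|^2\qquad\forall\,t,w,w'.\tag{7}$$
*Then*
$$\min_{u\in\mathcal U_i}\|u-u^*\|\le e_i\le\theta^ie_0+C(\Delta t+\epsilon_N).$$
*In particular, the error $O(\Delta t+\epsilon_N)$ is reached with a number of gradient evaluations polynomial in $N$.*

*Proof.* Suppose that $u\in\mathcal U_i$ and $\|u-u^*\|\le e_i$. By Lemma 3.1, some $f\in\mathcal E$ satisfies $|H^u+C_1e_if-H^{u^*}|\le C_1\eta e_i$. For this $f$ and $t\in[t_n,t_{n+1})$, the argument of the projection in (6) differs from $u_n-\rho H^{u^*}(t,u_n)$ by at most $\rho(C_1\eta e_i+\epsilon_N+C_1\Delta t)$.

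By (7), the map $w\mapsto w-\rho H^{u^*}(t,w)$ is $\theta_0$-Lipschitz. Comparing with (5), we find that the new control lies within
$$\theta_0e_i+\rho\sqrt T(C_1\eta e_i+\epsilon_N+C_1\Delta t)=e_{i+1}$$
of $u^*$. Finally, $|\mathcal U_i|\le|\mathcal E|^i$, and $i=O(\ln N)$ suffices. ∎

**Corollary 3.3.** *Suppose that $b$ and $\sigma\sigma^\top$ are affine in the control and that $\nabla^2j\ge\lambda I$. Then an optimal control exists, and Theorem 3.2 applies to every optimal control. Affine model problems with $j''\ge\lambda$ can be solved in time $\varepsilon^{-C(\lambda)}$.*

*Proof.* Here $H^u(t,w)-\nabla j(w)$ does not depend on $w$, which gives (7). The functions $t\mapsto\mathbb E[\nabla_w\mathcal L^w\varphi_t^u(x_t^v)]$, $v\in K$, are uniformly bounded and Lipschitz, hence precompact in $L^2$. So the integral of the expectation in (4) tends to zero when $v\to u$ weakly. Thus $J$ is weakly lower semicontinuous and attains its minimum.

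For a model problem, $H^u(t,w)=j'(w)+\mathbb E[(b_1\partial_x\varphi^u_t)(x_t^u)]$. Lemma 2.2(a) and difference quotients give $\epsilon_N\le\Delta t$ in polynomial time. We may take $\mathcal E$ piecewise linear and rational, and absorb rounding errors into $\epsilon_N$. By (4), $J$ is Lipschitz. It remains to take $N$ of order $1/\varepsilon$ and return the element of $\mathcal U_i$ with the least computed cost. ∎

## 4. The upper bound for affine drifts.

We now consider affine model problems with arbitrary $j$. Let $\mathcal R_t$ be the set of laws of $x_t^u$, $u\in K$.

**Lemma 4.1.** *For small $\eta$ and all $t\le1$, the set $\mathcal R_t$ is covered by $\exp(\Lambda(\eta)^C)$ sets of diameter at most $\eta$ in the total variation norm.*

*Proof.* Let $p_z(x)=(2\pi z)^{-1/2}e^{-x^2/2z}$. On finite complex measures define
$$P(z)\mu=p_z*\mu,\qquad Q_\alpha(z)\mu=-\partial_xp_z*(b_\alpha\mu),\quad\alpha=0,1.$$
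These operators are holomorphic for $\operatorname{Re}z>0$. In the sector $|\arg z|\le\pi/4$ they satisfy $\|P(z)\|\le C$ and $\|Q_\alpha(z)\|\le C|z|^{-1/2}$.

Put
$$L=\ln(1/\eta),\quad n=\lceil\Lambda(\eta)\rceil,\quad\tau=t/n,\quad k_0=\big\lceil12\sqrt{L/\ln L}\,\big\rceil,\quad\xi=\eta^4.$$
Let $U(u)$ be the operator that propagates laws over $[0,\tau]$. Iterating Duhamel's formula, we write it as $P(\tau)$ plus
$$\sum_{k=1}^{k_0}\sum_{\alpha\in\{0,1\}^k}\int_{0<s_1<\dots<s_k<\tau}\prod_{i=1}^ku(s_i)^{\alpha_i}\;Q_{\alpha_k}(\tau-s_k)\cdots Q_{\alpha_1}(s_2-s_1)P(s_1)\,ds\tag{8}$$
plus a remainder of norm at most $(C\sqrt\tau)^{k_0+1}\le n^{-k_0/4}\le\eta^3$.

On each dyadic interval $(a,2a]\subset(0,1]$ with $2a>\xi^4$, replace $P$ and $Q_\alpha$ by their Taylor polynomials of degree $\lceil\log_2(1/\xi)\rceil$ in the variable $(s-3a/2)/a$. On the rest of $(0,1]$ replace them by zero. The disc $|z-3a/2|\le a$ lies in the sector. By Cauchy's estimates the approximations satisfy
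$$\|\tilde P\|\le C,\quad\|\tilde Q_\alpha\|\le Cs^{-1/2},\quad\|P-\tilde P\|\le C\xi s^{-1/4},\quad\|Q_\alpha-\tilde Q_\alpha\|\le C\xi s^{-3/4}.$$
Replacing the factors one at a time and evaluating beta integrals, we see that (8) changes by at most $C^{k_0}\xi\le\eta^3$.

Each approximation is a combination of $O(L^2)$ scalar functions bounded by $1$, with operator coefficients of norm at most $C\xi^{-2}$. The modified sum (8) therefore has the form
$$\sum_{\iota\in I}y_\iota(u)B_\iota,\qquad|I|\le(CL^2)^{k_0+1},\quad|y_\iota(u)|\le1,\quad\|B_\iota\|\le(C\xi^{-2})^{k_0+1},$$
where the operators $B_\iota$ do not depend on $u$. Rounding the numbers $y_\iota$ covers $\{U(u)\}$ by $\exp(Ck_0L|I|)$ sets of diameter $C\eta^3$.

The propagator over $[0,t]$ is a product of $n$ such operators, each a contraction. Hence $\mathcal R_t$ is covered by $\exp(Cnk_0L|I|)$ sets of diameter $Cn\eta^3\le\eta$. Both $\ln n$ and $k_0\ln L$ are $O(\sqrt{L\ln L})$, which proves the claim. ∎

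**Algorithm 2** (dynamic programming with thinning). Take $n$ of order $\varepsilon^{-2}$ in Lemma 2.2(b), $N=n^2$, and $\eta$ a small multiple of $\varepsilon/N$. Start from the empty control. At each of the $N$ time steps:

1. Extend every retained control by every value in $n^{-1}\mathbb Z\cap[-1,1]$.
2. Compute the accumulated cost and the current law of each extension to accuracy $\eta$.
3. Scan the extensions by increasing computed cost. Retain one if its computed law is at $d_{BL}$ distance greater than $4\eta$ from those already retained at this step.

Return the retained control with the least computed total cost, together with that cost.

**Theorem 4.2.** *Algorithm 2 solves affine model problems in time $\exp(\Lambda(\varepsilon)^C)$.*

*Proof.* The true laws of the controls retained at one step are more than $2\eta$ apart. By Lemma 4.1 there are at most $\exp(\Lambda(\eta)^C)$ of them, and $\Lambda(\eta)\le\Lambda(\varepsilon)^C$. The distance $d_{BL}$ between finitely supported measures is the value of a linear program. This gives the time bound.

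Each discarded control has a retained substitute whose accumulated cost is at most $2\eta$ larger and whose law is within $6\eta$. The functions (3) are uniformly bounded and Lipschitz. So the substitution raises the total cost of any continuation by at most $C\eta$. The overall error is at most $C(N\eta+n^{-1/2})\le\varepsilon$. ∎

## 5. Lower bounds.

All problems in this section have zero control cost and zero terminal cost, so $j$ is free for use as an index. We first show that a diffusion can evaluate a network of filters applied to the control. We then encode a graph in such a network.

### 5.1. Filter networks.

For real $m\ne0$ define
$$A_mf(t)=\int_0^t\tfrac{m^2}2e^{-m^2(t-s)/2}f(s)\,ds.$$
This is a contraction of $L^\infty$ and of $L^1$. Directly from the kernel,
$$\operatorname{Lip}(A_mf)\le m^2\|f\|_\infty,\qquad\|A_m(f\psi)-\psi A_mf\|_\infty\le\tfrac2{m^2}\|f\|_\infty\operatorname{Lip}\psi,\tag{9}$$
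$$\|A_mf-A_{m'}f\|_\infty\le C|m'/m-1|\,\|f\|_\infty\quad\text{if }|m'/m-1|\le\tfrac12.\tag{10}$$

The *gate* of frequency $F$ and order $k\ge2$ is
$$G_{F,k}(p)=\sum_{i=0}^k\frac1{n_1\cdots n_k}\;s_{k+1}A_{n_kF}\big(s_k\cdots A_{n_2F}(s_2A_{n_1F}s_1)\big).\tag{11}$$
In the $i$th term, $s_{i+1}=1$, all other $s_j$ equal $p$, and
$$(n_1,\dots,n_k)=(1,\dots,i,\;i-k,\dots,-1).$$
Since $|n_1\cdots n_k|=i!(k-i)!$, we have $\|G_{F,k}(p)\|_\infty\le2\|p\|^k_\infty$.

A *network* has $V$ nodes in at most five layers, numbered layer by layer. The last layer consists of node $V$ alone. Every other layer $l$ has an order $k_l\ge2$. There are $E$ wires, and at least one ends at each node. A wire $w$ ending in the first layer is an *input wire* and carries a function $\phi_w:[-1,1]\to[-1,1]$. Every other wire joins a node to a node of the next layer, and has $\phi_w\equiv1$.

Put $D_1=1$ and $D_{l+1}=k_lD_l+1$, and let $D$ be twice the value of $D_l$ at the last layer. Let $\Theta\ge(D+E)^{D+V}$ also bound the $C^r$ norms of the $\phi_w$.

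The construction has one more parameter, a power of two $S\ge\Theta^{C_0}$, with $C_0=C_0(r)$ sufficiently large. **We write $B$ for any bound of the form $\Theta^C$, where $C$ depends only on $r$, and not on $C_0$ or $S$.** Thus $B/S$ can be made smaller than any fixed negative power of $\Theta$.

Let $R$ be the least power of two with $R\ge D^{10}$. Define frequencies by $F_V=S^3$ and
$$F_\nu/F_{\nu+1}=\begin{cases}R&\text{if $\nu$ and $\nu+1$ lie in the same layer,}\\S&\text{otherwise.}\end{cases}$$
Then $F_1\le S^7R^V\le S^8$.

Given a control $u$ and a set $\mathcal W$ of wires, define the signal $p_\nu$ as a sum over the wires $w\in\mathcal W$ ending at $\nu$. An input wire contributes $\phi_w(u)$. A wire starting at a node $\nu'$ of layer $l$ contributes $G_{F_{\nu'},k_l}(p_{\nu'})$. By induction, $|p_\nu|\le(2E)^{D_l}$ in layer $l$. The *output* is
$$z^{\mathcal W}=A_{F_V}p_V.$$

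Each wire has a *charge* $q_w\in\mathbb Z^V$. It is the unit vector $\mathbf e_\nu$ for an input wire ending at $\nu$, and $\mathbf e_\nu-k_l\mathbf e_{\nu'}$ for a wire from $\nu'$ in layer $l$ to $\nu$. Let $\deg$ be the linear functional with $\deg\mathbf e_\nu=D_l$ in layer $l$. Every wire has a charge of degree one.

For $v\ne0$, let $\operatorname{ld}(v)$ and $\operatorname{hd}(v)$ be the positions of its first and last nonzero coordinates. Write $F\cdot v=\sum_\nu F_\nu v_\nu$. The choice of $R$ gives
$$|F\cdot v|\ge\tfrac34F_{\operatorname{ld}(v)}\qquad\text{if }\max_\nu|v_\nu|\le4D^2.\tag{12}$$

**Lemma 5.1.** *Let $q_1,\dots,q_L\in\mathbb Z^V$ each have last nonzero coordinate $1$, and suppose that $v_j=v_0+q_1+\dots+q_j\neq0$ for $1\le j\le L$. Then*
$$\prod_{j=1}^L\frac{F_{\operatorname{hd}(q_j)}}{F_{\operatorname{ld}(v_j)}}=\prod_{\nu<V}\Big(\frac{F_\nu}{F_{\nu+1}}\Big)^{d_\nu},\qquad d_\nu=\#\{j\ge1:\operatorname{ld}(v_j)>\nu\}-\#\{j:\operatorname{hd}(q_j)>\nu\}.$$
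*We have $d_\nu\le1$, so the product is at most $F_1$. If $v_0=0$, then $d_\nu\le0$, so the product is at most $1$.*

*Proof.* The identity follows by writing each frequency as $F_V$ times a product of consecutive ratios.

Consider a nonempty sum of vectors $q_j$ with $\operatorname{hd}(q_j)\le\nu$. Its coordinate at the largest of these positions is positive. Hence, between two states whose first $\nu$ coordinates vanish, there is a step with $\operatorname{hd}(q_j)>\nu$. This gives $d_\nu\le1$. If $v_0=0$, it is one more such state, and $d_\nu\le0$. ∎

### 5.2. Simulation of a network by a diffusion.

**Proposition 5.2.** *Let $\delta=S^{-8r-20}$. There is a drift $b(x,u)=\sum_w\phi_w(u)\beta_w(x)$ of $C^r$ norm at most $1$ with the following property. For every set $\mathcal W$ of wires there are functions $\psi_1,\psi_2$, of $C^r$ norm at most $\delta^{1/2}$, such that*
$$\int_0^1\mathbb E\psi_i(x_t^u)\,dt=\delta^{D+1}\Big(\int_0^1z^{\mathcal W}(t)^i\,dt+O(B/S)\Big),\qquad i=1,2,\tag{13}$$
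*uniformly in $u\in K$. The $\beta_w$ and $\psi_i$ are trigonometric polynomials with rational coefficients, computable in time polynomial in $\Theta$ and $\ln S$.*

*Proof.* *Step 1: Construction.* Choose positive integers $\vartheta_w\le B$ such that distinct multisets of at most $D$ wires have distinct sums. This can be done greedily. Require that none of $\vartheta_w,2\vartheta_w,\dots,D\vartheta_w$ be a signed sum of at most $2D$ earlier values, which excludes at most $D(2E+1)^{2D}$ integers.

Put $\kappa=(8r+20)(D+1)$, $\theta_w=4\kappa S\vartheta_w$, and $f_w=F\cdot q_w+\theta_w$. Define
$$b(x,u)=-\delta\sum_wF_{\operatorname{hd}(q_w)}\,\phi_w(u)\sin(f_wx).\tag{14}$$
Its $C^r$ norm is at most $B\delta S^{8r+8}\le1$.

To suppress the effect of the initial point we use
$$\chi(x)=\sin^{2\kappa}(Sx)=\sum_{|i|\le\kappa}\chi_i\cos(2iSx).$$
Here $\chi_i=\chi_{-i}$, $\sum_i|\chi_i|=1$, and $\chi_0\ge1/(2\kappa+1)$. For $v\in\{\mathbf e_V,2\mathbf e_V\}$ put
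$$\Psi_v(x)=\frac{\chi(x)}{\chi_0}\sum_Y\cos\big((F\cdot v+\theta_Y)x\big).$$
The sum is over the multisets $Y$ of $\deg v$ wires from $\mathcal W$, and $\theta_Y=\sum_{w\in Y}\theta_w$. The functions
$$\psi_1=\delta^{1+D/2}\Psi_{\mathbf e_V},\qquad\psi_2=2\delta\,\Psi_{2\mathbf e_V}$$
have $C^r$ norm at most $B\delta S^{3r}\le\delta^{1/2}$.

An *$l$-path* is a sequence of steps of two kinds:

- an input step at a node $\nu$ of layer $l$, with charge $\mathbf e_\nu$ and signal $p_\nu$;
- a wire $w\in\mathcal W$ ending beyond layer $l$, with charge $q_w$ and signal $1$.

If its charges are $q_1,\dots,q_L$, with partial sums $v_j$, and its signals are $s_j$, its *value* is
$$\prod_{j=1}^L\frac{F_{\operatorname{hd}(q_j)}}{F\cdot v_j}\;\cdot\;A_{F\cdot v_L}\big(s_L\cdots A_{F\cdot v_1}s_1\big).\tag{15}$$
Let $Z_l(v)$ be the sum of the values of all $l$-paths with total charge $v$. Counting degrees shows that such a path has at most $D$ steps, that its partial sums are nonzero, and that the product of the bounds on its signals is at most $(2E)^D$. There are at most $B$ paths. By (12) and Lemma 5.1, the scalar factor in (15) has modulus at most $2^D$.

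*Step 2: Expansion of the moments.* We claim that
$$\int_0^1\mathbb E\Psi_v(x_t^u)\,dt=\delta^{\deg v}\Big(\int_0^1Z_1(v)\,dt+O(B/S)\Big).\tag{16}$$
For $t\le S^{-4}$, the bound $|x_t^u|\le t+|W_t|$ gives
$$\mathbb E\chi(x_t^u)\le(8\kappa S^2t)^\kappa\le S^{-\kappa}=\delta^{D+1}.$$
Since also $|Z_1|\le B$, these times are negligible on both sides of (16).

Put $M_m(t)=\mathbb E\cos(mx_t^u)$. Then $M_0=1$, and for $m\ne0$ Itô's formula gives
$$M_m=e^{-m^2t/2}+\frac\delta m\sum_wF_{\operatorname{hd}(q_w)}A_m\big(\phi_w(u)(M_{m-f_w}-M_{m+f_w})\big).\tag{17}$$
For integer $m$, the moduli of the coefficients of the filters add up to at most $2E\delta F_1\le\delta^{1/2}$.

We have
$$\mathbb E\Psi_v(x_t^u)=\chi_0^{-1}\sum_{Y,i}\chi_iM_{F\cdot v+\theta_Y+2iS}(t).$$
Expand each of these moments by repeated use of (17), recording each frequency as $F\cdot v'+\varrho$. A *positive* step subtracts $(q_w,\theta_w)$ from $(v',\varrho)$, and a *negative* step adds it. Stop a branch when $v'=0$, or else after $2D+2$ steps. Throughout, $\max_\nu|v'_\nu|\le4D^2$ and $|\varrho|\le BS$. By (12), the frequency has modulus at least $F_{\operatorname{ld}(v')}/2\ge S^3/2$ whenever $v'\ne0$. Four kinds of terms arise.

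(a) *Terms ending in the exponential of (17).* With $c=S^6/16$, every filter used satisfies $A_me^{-ct}\le2e^{-ct}$. These terms therefore total at most $2e^{-ct}$, which is at most $\delta^{D+1}$ for $t\ge S^{-4}$.

(b) *Branches that have not reached $v'=0$.* These total at most $(\delta^{1/2})^{2D+2}=\delta^{D+1}$.

(c) *Branches that reach $v'=0$ with $e\ge1$ negative steps.* Counting degrees shows that the length is $\deg v+2e$. Read the branch from $0$ to $v$. It has at most $e+1$ runs of positive steps. Apply Lemma 5.1 to each run, and bound the coefficient of each negative step by $\delta F_1$. The term is at most
$$2^{2D+2}\delta^{\deg v+2e}F_1^{2e+1}.$$
There are at most $B$ branches, so the total is at most $B\delta^{\deg v+2}F_1^3\le\delta^{\deg v}B/S$.

(d) *Branches that reach $v'=0$ by positive steps only.* Such a branch uses a multiset $Y'$ of exactly $\deg v$ wires. Its innermost factor is $M_\varrho$, with $\varrho=\theta_Y-\theta_{Y'}+2iS$. Its scalar coefficient has modulus at most $2^D\delta^{\deg v}$.

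If $Y'\ne Y$ or $i\ne0$, then $|\varrho|\ge2S$. In that case (17) gives $|M_\varrho(t)|\le e^{-2S^2t}+\delta^{1/2}$, so the time integral of the term is at most $\delta^{\deg v}B/S$.

Otherwise $M_\varrho=1$. By (10), we may drop the shifts $\varrho$ from the filters and denominators, at a cost of $\delta^{\deg v}B/S$. Summing these remaining terms over $Y$, and collecting the input wires at each node into $p_\nu$, we obtain $\delta^{\deg v}Z_1(v)$. This proves (16).

*Step 3: Elimination of the layers.* For each layer $l$ before the last, we claim that
$$\|Z_l(v)-Z_{l+1}(v)\|_\infty\le B/S.\tag{18}$$
Cut an $l$-path at the partial sums whose coordinates in layer $l$ vanish. Each piece contains at least one wire. If some piece contains two, then $d_\nu\le-1$ in Lemma 5.1 for the last node $\nu$ of layer $l$. Since $F_\nu/F_{\nu+1}=S$, such paths contribute $O(B/S)$.

Suppose now that each piece contains exactly one wire. If the wire starts beyond layer $l$, it is the whole piece. If it starts at a node $\nu$ of layer $l$, the piece consists of this wire and $k_l$ input steps at $\nu$. All $k_l+1$ arrangements are possible. In the $i$th arrangement the intermediate frequencies are $n_jF_\nu(1+O(B/S))$, with the $n_j$ of (11). By (10) we may replace them by $n_jF_\nu$. The scalar factors of these intermediate states, with the numerators $F_\nu^{k_l}$, then give $1/(n_1\cdots n_{k_l})$.

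The function produced by the earlier pieces, without its scalar factor, is either $1$ or, by (9), has Lipschitz constant at most $BF_\nu^2/S^2$. By (9) again, it can be moved outside the $k_l$ intermediate filters. Each of these changes costs $O(B/S)$.

The sum over the arrangements is now an input step at the end of the wire, with signal $G_{F_\nu,k_l}(p_\nu)$. Summing over the wires that end at a given node produces the signal of that node. This proves (18).

At the last layer, with $z=z^{\mathcal W}$, the path sums are $z$ for $v=\mathbf e_V$ and $\frac12A_{2F_V}(p_Vz)$ for $v=2\mathbf e_V$. Since $p_V=z+2\dot z/F_V^2$, the integral of the latter is $\frac12\int_0^1z^2dt+O(B/S)$. Together with (16) and (18), this gives (13). ∎

### 5.3. General drifts.

Let $\mathcal G$ be a graph with $n$ vertices and independence number $\alpha$. Let $Q$ be its adjacency matrix plus the identity. The Motzkin–Straus theorem [13] states that $y^\top Qy\ge(\sum_ay_a)^2/\alpha$ for $y\ge0$. Define
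$$\Pi(y,y')=\tfrac n4|y-y'|^2+y^\top Qy'-\sum_a(y_a+y_a').$$
With $\bar y=(y+y')/2$, the bound $\|Q\|\le n$ gives $\Pi(y,y')\ge\bar y^\top Q\bar y-2\sum_a\bar y_a$. Hence, for a maximum independent set $I$,
$$\Pi(y,y')\ge-\alpha\quad(y,y'\ge0),\qquad\Pi(\mathbf 1_I,\mathbf 1_I)=-\alpha.\tag{19}$$

**Theorem 5.3.** *Solving model problems is NP-hard, even with $1/\varepsilon$ polynomial in the size of the instance. Under ETH, there is $c=c(r)>0$ such that they cannot be solved in time $\exp(\varepsilon^{-c})$.*

*Proof.* Take one node and $n$ input wires. Let $\phi_1,\dots,\phi_n$ be nonnegative piecewise polynomial $C^r$ bumps of height one with disjoint supports. Then $D=2$, and we can take $\Theta$ and $S$ polynomial in $n$.

Let $z_a\ge0$ be the output of wire $a$ alone, and put $y_a=nz_a$. The polynomial $\Pi(y,y)$ is a linear combination of $z_a$, $z_a^2$, and $(z_a+z_{a'})^2$. Proposition 5.2 therefore gives a running cost $h$, of $C^r$ norm at most $1$, with
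$$J(u)=\delta^3\Big(\int_0^1\Pi(y,y)\,dt+O(B/S)\Big).$$

Let $u$ cycle through $n$ slots of length $S^{-8}$. In slot $a$, let it take the peak point of $\phi_a$ if $a\in I$, and a common zero of the bumps otherwise. Integration by parts gives $y=\mathbf 1_I+O(B/S)$ for $t\ge1/S$. By (19), $J^*=\delta^3(-\alpha+O(B/S))$. So accuracy $\varepsilon=\delta^3/4=n^{-O(1)}$ determines $\alpha$. ∎

### 5.4. The response of a gate.

For an affine drift, every input wire carries the same signal $u$. The $n$ independent nonnegative outputs must then be produced by the gates.

We call $\mu=F^2/2$ the *rate* of a gate. Let $G^\infty$ be the gate with all filters started at $-\infty$. For periodic $p$, let $\bar G(p)$ be the mean of $G^\infty(p)$. It is homogeneous of degree $k$, and $|\bar G(p)|\le2\|p\|_\infty^k$.

Each term of (11) is an average over $k$ independent exponential delays with rates at least $\mu$. Their sum exceeds $\tau$ with probability at most $2^ke^{-\mu\tau/2}$. So if $p=\hat p$ on $[t-\tau,t]\subset[0,\infty)$, then
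$$|G(p)(t)-G^\infty(\hat p)(t)|\le2^{k+2}\max(\|p\|_\infty,\|\hat p\|_\infty)^k\,e^{-\mu\tau/2}.\tag{20}$$
The same bound holds for $G^\infty(p)$ in place of $G(p)$, on any interval.

Let $s$ be the $1$-periodic extension of the indicator of $[0,\frac12)$. Let $\tilde s$ be the $k^2$-periodic extension of the indicator of $[0,k^{-3})$.

**Lemma 5.4.**

(a) *For bounded $p$, we have $A_mG_{F,2}(p)\ge-C(m/F)^2\|p\|^2_\infty$.*

(b) *We have $\bar G_{F,2}(s(\mu'\cdot))=\omega(\mu'/\mu)$, where $\omega(1)>0$ and $0\le\omega(x)\le C\min(x,1/x)$.*

(c) *For large even $k$, the number $\pi_k=\bar G_{F,k}(\tilde s(\mu\,\cdot))$ is at least $k^{-3k-5}$.*

*Proof.* (a) Put $z=A_Fp$, $\zeta=A_Fz$, and $d=z-\zeta$. By (11),
$$G_{F,2}(p)=\tfrac12A_{2F}(pz)-p\zeta+\tfrac12pA_F(pA_{2F}1).$$
The first and third terms each differ from $pz/2$ by a function whose primitive is bounded by $C\|p\|_\infty^2/\mu$. Since $p=z+\dot z/\mu$ and $\dot\zeta=\mu d$,
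$$p(z-\zeta)=2d^2+\frac1{2\mu}\frac{d}{dt}(\zeta^2+d^2).$$
Thus $G_{F,2}(p)=2d^2+\dot f$, with $f(0)=0$ and $|f|\le C\|p\|_\infty^2/\mu$. Now use $|A_m\dot f|\le m^2\|f\|_\infty$.

(b) The same identity shows that $\bar G_{F,2}$ is the mean of $2d^2$. By Parseval's formula,
$$\omega(x)=\sum_{l\ne0}|\hat s_l|^2\frac{2(2\pi lx)^2}{(1+(2\pi lx)^2)^2},\qquad|\hat s_l|\le\frac1{|l|}.$$
The claims follow.

(c) Rescale time so that $\mu=1$. First let $p$ be the indicator of $[0,\eta)$, with $\eta=k^{-3}$. The integral over $\mathbb R$ of the $i$th term of $G^\infty(p)$ is
$$\int_{t_1<\dots<t_{k+1}}\prod_{j=1}^kn_je^{-n_j^2(t_{j+1}-t_j)}\prod_{j\ne i+1}p(t_j)\,dt.$$
For $i=0$ and $i=k$ we have $\prod_jn_j=k!$, because $k$ is even. The unconstrained time integrates to $k^{-2}$, so each of these two terms is at least $\eta^kk^{-2}e^{-k^2\eta}$.

For $0<i<k$, all times lie in $[0,\eta)$. Each such term has modulus at most $\eta^{k+1}/(k+1)$. The total is therefore at least $k^{-3k-2}$.

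By (20), this total differs from the integral of $G^\infty(\tilde s)$ over one period by at most $Ck^22^ke^{-k^2/2}$. Dividing by the period $k^2$ proves (c). ∎

To compose gates, we use the seminorm
$$[f]_\mu=\mu\sup\Big\{\Big|\int_{t}^{t'}f\Big|:\ 0\le t\le t'\le t+1/\mu\Big\}.$$
Subdivision and integration by parts give $[f]_{\mu'}\le2[f]_\mu$ for $\mu'\le\mu$, and
$$\|A_mf\|_\infty\le\Big(1+\frac{m^2}{2\mu}\Big)[f]_\mu,\qquad[f\psi]_\mu\le[f]_\mu\Big(\|\psi\|_\infty+\frac{\operatorname{Lip}\psi}\mu\Big).\tag{21}$$
Let $\mu_l^+$ and $\mu_l^-$ be the largest and smallest values of $F_\nu^2/2$ in layer $l$, so that $\mu_l^-=S^2\mu_{l+1}^+$. Write $f\approx_l\tilde f$ if $[f-\tilde f]_{\mu_l^+}\le B/S$.

**Lemma 5.5.** *Let $G$ be the gate of a node in layer $l$, and let $p\approx_l\tilde p$, with both functions bounded by $(2E)^{D_l}$. Divide $[0,\infty)$ into intervals of length $H\ge S/\mu_l^-$. Suppose that on each of them $\tilde p$ agrees with a periodic function $\hat p$ of period at most $B/\mu_l^-$. Then $G(p)\approx_{l+1}y$, where $y$ equals $\bar G(\hat p)$ on each interval.*

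*Proof.* Let $\mu$ be the rate of $G$. In (11), replace $p$ by $\tilde p$ one factor at a time. The difference $p-\tilde p$ multiplies a function bounded by $B$ with Lipschitz constant at most $B\mu$. The product is then either the whole term or the argument of a filter. By (21), $[G(p)-G(\tilde p)]_\mu\le B/S$, so $G(p)\approx_{l+1}G(\tilde p)$.

By (20) and periodicity, the integral of $G(\tilde p)-y$ over any subinterval of one of the given intervals has modulus at most $B/\mu_l^-$. Hence
$$[G(\tilde p)-y]_{\mu_{l+1}^+}\le\frac B{\mu_l^-}\Big(2\mu^+_{l+1}+\frac1H\Big)\le\frac BS.\qquad∎$$

### 5.5. Affine drifts.

**Theorem 5.6.** *Assume ETH. There is $c=c(r)>0$ such that affine model problems cannot be solved in time $\exp(\Lambda(\varepsilon)^c)$. This holds even when the control cost and the terminal cost vanish and $b_0,b_1,h$ are trigonometric polynomials.*

*Proof.* Let $\mathcal G$ be a graph with $n$ vertices, $n$ large. Let $k$ be the least power of $16$ with $k^k\ge n^{20}$. Then $k\ln k=O(\ln n)$.

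*Step 1: A code.* We need sets $\Sigma_1,\dots,\Sigma_n\subset\{1,\dots,k\}^2$, each of size $\ell=k^{3/2}$, with
$$|\Sigma_a\cap\Sigma_{a'}|\le k^{-1/4}\ell\qquad(a\ne a').\tag{22}$$
Split the square into $\ell$ blocks of $k^{1/2}$ elements, and consider sets with one element in each block. The proportion of them sharing at least $k^{5/4}$ elements with a given one is at most
$$\binom{\ell}{k^{5/4}}k^{-k^{5/4}/2}\le(ek^{-1/4})^{k^{5/4}}<\frac1n.$$
The greedy Gilbert–Varshamov procedure therefore finds the sets, in time $\exp(O(\ln^2n))$.

*Step 2: The network.* We use two colors $c=1,2$ and the following five layers.

| Layer | Nodes | Incoming wires | Order |
|---|---|---|---|
| 1 | $i=1,\dots,k$ | one input wire, with $\phi(u)=u$ | $2$ |
| 2 | $(c,j)$, $j=1,\dots,k$ | from all nodes of layer 1 | $2$ |
| 3 | $c$ | from the nodes $(c,j)$ | $k$ |
| 4 | $c$ | from node $c$ of layer 3 | $2$ |
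| 5 | $V$ | from both nodes of layer 4 | |

Here $V=3k+5$, $E=O(k^2)$, and $D=28k+6$. So $\Theta=(D+E)^{D+V}$ lies between $k^k$ and $n^{O(1)}$. The drift (14) is affine. We write $\mu_{l,\nu}$ for the rate of node $\nu$ in layer $l$.

Let $\mathcal W_{c,a}$ consist of the input wires, the wires $i\to(c,j)$ with $(i,j)\in\Sigma_a$, and all later wires of color $c$. Let $z_{c,a}$ be its output. The output of $\mathcal W_{1,a}\cup\mathcal W_{2,a'}$ is $z_{1,a}+z_{2,a'}$. By Lemma 5.4(a),
$$z_{c,a}\ge-B/S\qquad\text{for every control.}\tag{23}$$

*Step 3: A control that encodes a maximum independent set $I$.* Let a label $(c,a)$ cycle through its $2n$ values, holding each for time $H_4=S/\mu_4^-$. While the label is $(c,a)$, let a pair $(i,j)$ cycle through $\Sigma_a$, holding each value for time $H_2=S/\mu_2^-$. Put
$$u_4=\mathbf 1_{a\in I}\,s(\mu_{4,c}t),\quad u_3=u_4\,\tilde s(\mu_{3,c}t),\quad u_2=u_3\,s(\mu_{2,(c,j)}t),\quad u=u_2\,s(\mu_{1,i}t).$$
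The rates and the numbers $k,\ell,H_2,H_4$ are powers of two, so the grids of switching times are nested. We follow this control through $\mathcal W_{c',a'}$.

In layer 1, apply Lemma 5.5 with $H=1/(2\mu_2^+)$. The signal at the node $(c',j')$ satisfies
$$p_{(c',j')}\approx_2u_2\sum_{i':(i',j')\in\Sigma_{a'}}\omega(\mu_{1,i}/\mu_{1,i'}).$$

In layer 2, apply the lemma with $H=H_2$. Up to $\approx_3$, the signal at node $c'$ of layer 3 is $u_3$ times a function of the current label and pair. Over each full cycle of pairs, $u_3$ and the label are constant, and $\ell H_2\mu_3^+=\ell/S$. We may therefore average over the cycle. The signal is $\approx_3\beta u_3$, where
$$\beta=\frac1\ell\sum_{(i,j)\in\Sigma_a}\sum_{j'=1}^k\omega\Big(\frac{\mu_{2,(c,j)}}{\mu_{2,(c',j')}}\Big)\bigg(\sum_{i':(i',j')\in\Sigma_{a'}}\omega\Big(\frac{\mu_{1,i}}{\mu_{1,i'}}\Big)\bigg)^2.$$
Distinct nodes have rates differing by a factor of at least $R^2\ge k^{20}$. Lemma 5.4(b) gives
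$$\beta=\omega(1)^3\,\mathbf 1_{c=c'}\frac{|\Sigma_a\cap\Sigma_{a'}|}\ell+O(k^{-19}).\tag{24}$$

Now apply Lemma 5.5 in layer 3 with $H=1/(2\mu_4^+)$, and in layer 4 with $H=H_4$. We obtain $p_V\approx_5\mathbf 1_{a\in I}\,\Gamma(c',a';c,a)$, where
$$\Gamma(c',a';c,a)=\beta^{2k}\,\bar G_{3,c'}\big(\tilde s(\mu_{3,c}\,\cdot)\big)^2\,\omega(\mu_{4,c}/\mu_{4,c'})$$
and $G_{3,c'}$ is the gate of node $c'$ in layer 3. Averaging over the $2n$ labels and using (21), we get
$$z_{c',a'}(t)=\frac1{2n}\sum_{c=1}^2\sum_{a\in I}\Gamma(c',a';c,a)+O(B/S),\qquad t\ge1/S.\tag{25}$$

By (24) and Lemma 5.4(c), the diagonal value $\Gamma(c',a';c',a')$ lies between $1/B$ and $B$. Relative to it, the other values are small:

- If $c=c'$ and $a\ne a'$, the ratio is at most $(2k^{-1/4})^{2k}$, by (22) and (24).
- If $c\ne c'$, the ratio is at most $(Ck^{-19})^{2k}k^{6k+10}$.

For large $n$, both bounds are at most $k^{-k/4}\le n^{-5}$.

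Let $\gamma_{c,a}$ be a rational approximation of $\Gamma(c,a;c,a)/(2n)$ with relative error at most $n^{-4}$. It does not depend on $I$ or $S$. It is computable in time $n^{O(1)}$, since $\omega$ is an explicit series and $\pi_k$ comes from a triangular linear system of $O(k^2)$ ordinary differential equations with piecewise constant coefficients.

For any control, define vectors $y_c=(z_{c,a}/\gamma_{c,a})_a$. For the control just constructed, (25) gives, in each coordinate,
$$y_c(t)=\mathbf 1_I+O(n^{-4}+B/S),\qquad t\ge1/S.\tag{26}$$

*Step 4: The reduction.* The polynomial $\Pi(y_1,y_2)$ is a linear combination of $z_{c,a}$, $z_{c,a}^2$, and $(z_{1,a}+z_{2,a'})^2$, with coefficients bounded by $B$. Let $h$ be the corresponding combination of the functions in Proposition 5.2. Its $C^r$ norm is at most $B\delta^{1/2}\le1$, and for all $u\in K$,
$$\delta^{-D-1}J(u)=\int_0^1\Pi(y_1,y_2)\,dt+O(B/S).$$
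By (19) and (23), the right side is always at least $-\alpha-B/S$. By (26), it equals $-\alpha+O(n^{-2}+B/S)$ for the control of Step 3.

Fix $S$ as a power of two of size $\Theta^{C_0}$, with $C_0$ large. Then $|\delta^{-D-1}J^*+\alpha|\le1/8$, so solving the problem to accuracy $\varepsilon=\delta^{D+1}/4$ determines $\alpha$. We have
$$\ln(1/\varepsilon)=O(k\ln n)=O\Big(\frac{\ln^2n}{\ln\ln n}\Big),\qquad\text{hence}\qquad\Lambda(\varepsilon)\le n^{C_2}$$
for some $C_2=C_2(r)$.

The instance is built in time $\exp(O(\ln^2n))$, and requests for values of its data are answered in polynomial time. An algorithm with running time $\exp(\Lambda(\varepsilon)^{1/(2C_2)})$ would thus compute $\alpha$ in time $\exp(O(\sqrt n))$. This contradicts ETH. ∎

**Corollary 5.7.** *Assume ETH.*

(a) *Affine model problems cannot be solved in time quasi-polynomial in $1/\varepsilon$. They are also not NP-hard under polynomial time reductions that produce polynomially evaluable data and polynomially bounded $1/\varepsilon$.*

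(b) *No algorithm solves affine model problems with $j''\ge\lambda$ in time quasi-polynomial in $1/\varepsilon$ and $1/\lambda$ jointly.*

*Proof.* Every positive power of $\Lambda(\varepsilon)$ eventually exceeds every power of $\ln(1/\varepsilon)$, so Theorem 5.6 gives the first claim. Since $\Lambda(\varepsilon)=\varepsilon^{-o(1)}$, a reduction as in (a), followed by Algorithm 2, would solve 3-SAT in time $\exp(n^{o(1)})$. For (b), add the control cost $\varepsilon u^2/2$ to the instances of Theorem 5.6. This changes $J$ by at most $\varepsilon/2$. ∎

## 6. Conclusion.

For control-affine dynamics, the monotonicity hypothesis of [8] can be replaced by strong convexity of the control cost, at the price of polynomially many gradient evaluations. Without that convexity, and under ETH, the scalar affine model problem has complexity $\exp\exp\big(\Theta(\sqrt{\ln(1/\varepsilon)\ln\ln(1/\varepsilon)})\big)$. With a general drift it is NP-hard.

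These are asymptotic worst-case results, and we make no claim about the practical performance of the two algorithms. The best constant in the double exponential remains open. So does the complexity of control-affine problems with controlled or degenerate noise when (7) fails.
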